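# The Price of Integration in Large Vector Auto Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large macroeconomic panels contain series that must be differenced twice before they look stationary, and differencing discards their long-run relations. We ask how well a sparse vector auto regression can be estimated in levels when the series are integrated of order at most $d$, with unknown cointegration and near unit roots. For $J$ series, $P$ lags, $T$ observations and $s$ nonzero coefficients per equation, put $\varepsilon=s\log(JPT)/T$. Exhaustive search attains the rates for independent data at every $d$. The worst-case prediction error of the best-tuned Lasso is $\varepsilon^{1/(2d)}$, up to a logarithm. Our main result identifies the rate available in polynomial time. For every $d\ge2$, a Lasso with one added instrument constraint has coefficient error and prediction error of order $\varepsilon^{1/(2d-1)}$. Under a published hardness assumption for sparse principal components, no polynomial-time estimate improves either exponent when $s=T^\alpha$ with $1/2<\alpha<1$. For $d=1$ the same method estimates the coefficients at the rate $\varepsilon^{1/2}$. A computational barrier to coefficient estimation therefore begins exactly at integration order two.

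*Keywords*: Time Series, Vector Auto Regression, Cointegration, Lasso, Instrumental Variables, Computational Lower Bound

*JEL classification*: C13, C32, C55

## 1 Introduction

Forecasting with many macroeconomic series requires some form of variable and lag selection, and the series on which the selection is made are strongly dependent over time. Song and Bickel (2011) asked whether this dependence matters. They bounded the risk of the Lasso by a quantity that grows with the dependence level, and that need not vanish for an auto regression. An upper bound cannot say whether the loss belongs to the proof, to the Lasso, or to the problem. Their oracle results assume stationarity, which they obtained in their application by taking second differences of many of the 131 series. They left nonstationarity and cointegration open.

For stable vector auto regressions (VARs), Basu and Michailidis (2015) and Kock and Callot (2015) recover the usual Lasso rates, with constants that deteriorate near a unit root. Smeekes and Wijler (2021) treat cointegration in moderate dimension. Wijler (2022) and Mei and Shi (2024) allow more unit root regressors than observations, and the latter show that the usual tuning fails for cointegrated ones. Chen, Liao, Mei and Shi (2026) repair this for series integrated of order one, using the global minimizer of a nonconvex program. Hecq, Margaritella and Smeekes (2023) allow order two, but take the accuracy of their first-stage estimate as an assumption. We know of no rate for a polynomial-time method that holds uniformly over cointegrated systems of order two when $J>T$.

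On the computational side, sparse regression is known to be hard, under complexity assumptions, for certain nearly singular designs. See Zhang, Wainwright and Jordan (2014), Buhai, Ding and Tiegel (2024) and Kelner, Koehler, Meka and Rohatgi (2024). These results do not say whether temporal dependence alone can make a VAR with well-conditioned innovations hard, or by how much.

This article contributes the following.

*First*, we show that dependence does slow down the Lasso. Its worst-case prediction error has exponent $1/(2d)$ under the best tuning, and weights on lags do not help. Exhaustive search suffers no such loss.

*Second*, we give a convex quadratic program with exponent $1/(2d-1)$ for both coefficients and prediction, for every $d\ge2$. It is consistent as soon as $T\gg s\log(JPT)$. It needs neither the cointegration ranks nor the orders of the individual series.

*Third*, we show by a reduction from sparse principal component analysis (PCA) that no polynomial-time method has a better exponent, provided that problem is hard. For coefficient estimation there is no such gap when $d=1$.

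Section 2 presents the model and three estimates, and Section 3 states their properties. Section 4 specializes them to systems of order two. Section 5 discusses what remains open. All proofs are in the appendix.

## 2 The Integrated Large VAR Model and Its Estimation

### 2.1 The Model

We observe fixed initial values $Y_{1-P},\dots,Y_0\in\mathbb R^J$ and
$$Y_t^\top=Y_{t-1}^\top B_1+\dots+Y_{t-P}^\top B_P+U_t^\top,\qquad t=1,\dots,T,$$
where the $U_t$ are independent $N(0,\Sigma)$. Let $X$ be the $T\times JP$ matrix with rows $(Y_{t-1}^\top,\dots,Y_{t-P}^\top)$, and let $X_i$ be its $i$th column. We estimate one equation at a time and write it as
$$y=X\beta+u.$$

Let $L$ be the $T\times T$ lag matrix, so that $(Lx)_1=0$ and $(Lx)_t=x_{t-1}$, and put $\Delta=I-L$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For an integer $d\ge1$, the class $\mathcal V_d(s)$ consists of the models satisfying:

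- **A1** Every equation has at most $s$ nonzero coefficients, and $\Sigma_{jj}\le1$ for all $j$.
- **A2** The covariance matrix of $(Y_1^\top,\dots,Y_T^\top)^\top$ is at least $\kappa^2I_{JT}$.
- **A3** For every $i$, $\operatorname{Cov}(\Delta^dX_i)\preceq K^2I_T$ and $\|\mathsf E\,\Delta^dX_i\|_1\le K\sqrt T$.

Condition A2 does not restrict persistence. It holds with $\kappa=\lambda_{\min}(\Sigma)^{1/2}/(1+\sum_p\|B_p\|)$. Condition A3 says that each series, taken alone, is integrated of order at most $d$. Its second part is void when the initial values are zero. Stationary series, near unit roots and cointegration of any rank may be present together.

The quantities $d,P,K,\kappa$ are fixed, and $c,C$ denote positive constants depending only on them. We write
$$\ell=\log(JPT),\qquad \varepsilon=s\ell/T,\qquad \mathrm{PE}(\hat\beta)=T^{-1}\|X(\hat\beta-\beta)\|^2 .$$
The last is the in-sample prediction error, the criterion in Theorem 3.1 of Song and Bickel (2011).

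### 2.2 Three Estimates

The ***best subset*** estimate minimizes $\|y-Xb\|$ over vectors with at most $s$ nonzero entries.

The ***weighted Lasso*** solves
$$\min_b\ T^{-1}\|y-Xb\|^2+2\sum_i\mu_i|b_i|. \tag{1}$$
The "no grouping" estimate of Song and Bickel (2011) has this form. Its weights grow with the lag and differ between own lags and others' lags.

For the third estimate, choose $0<\rho\le1$ and define an exponential smoother and a matrix of instruments by
$$H=\rho(\rho I+\Delta)^{-1},\qquad Z=\Delta(I-H)^{d-1}X .$$
The ***instrumented Lasso*** solves
$$\min_b\ T^{-1}\|y-Xb\|^2+2\mu\|b\|_1\quad\text{subject to}\quad\|Z^\top(y-Xb)\|_\infty\le T\lambda . \tag{2}$$
We set it to zero if the constraint is infeasible.

**Remark 2.2.1** The ingredients of (2) are familiar. The filter $I-H$ is, up to scale, the IVX filter of Phillips and Magdalinos (2009), which Gao, Lee, Mei and Shi (2024) use to debias the Lasso. Differences serve as instruments for levels in Arellano and Bover (1995). The constraint is of the type used by Candès and Tao (2007) and Gautier and Tsybakov (2012).

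**Remark 2.2.2** The filter $\Delta(I-H)^{d-1}$ does two jobs. It contains the factor $\Delta^d$, so the instruments have no stochastic trend. It is also within $(d-1)\rho$ of $\Delta$, and $x^\top\Delta x\ge\|\Delta x\|^2/2$ for every path $x$. The instruments therefore stay relevant whatever the cointegration structure.

### 2.3 Choice of Parameters and Algorithm

Given $\rho$, we take
$$\mu=16K\sqrt{\ell\rho^{1-2d}/T}. \tag{3}$$
The remaining parameters are
$$\rho=\varepsilon^{1/(2d-1)},\ \ \lambda=\rho\mu\quad(d\ge2);\qquad\qquad \rho=\varepsilon^{2/3},\ \ \lambda=\sqrt\rho\,\mu\quad(d=1). \tag{4}$$
The computation has two steps.

1. Difference each column of $X$ once. Then apply $d-1$ times the map $x\mapsto z$ given by $z_t=(z_{t-1}+x_t-x_{t-1})/(1+\rho)$, with $x_0=z_0=0$. The result is $Z$.
2. Solve the convex quadratic program (2).

### 2.4 Comparison

Table 1 collects the rates proved in Section 3.

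| | Coefficients, $d=1$ | Coefficients, $d\ge2$ | Prediction, $d\ge2$ |
|---|---|---|---|
| Best subset | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon$ |
| Instrumented Lasso | $\varepsilon^{1/2}$ | $\varepsilon^{1/(2d-1)}$ | $\varepsilon^{1/(2d-1)}$ |
| Best-tuned Lasso | not studied | not studied | $\varepsilon^{1/(2d)}$ |

*Table 1: Worst-case rates for $\|\hat\beta-\beta\|$ and $\mathrm{PE}(\hat\beta)$ over $\mathcal V_d(s)$. Under Assumption 3.1, the exponents in the middle row are the best possible in polynomial time.*

## 3 Estimates' Properties

The upper bounds below hold for every model in $\mathcal V_d(s)$. The lower bounds need the class to be large enough. For them we assume $P\ge d$, $K\ge2^{d+1}$ and $\kappa\le\kappa_d$, where $\kappa_d>0$ depends only on $d$.

### 3.1 Does Dependence Matter?

If computing time is free, it does not.

**THEOREM 3.1** *Let $\varepsilon\le c$. With probability at least $1-C/T$, every $s$-sparse $\hat\beta$ with $\|y-X\hat\beta\|\le\|y-X\beta\|$ satisfies*
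$$\|\hat\beta-\beta\|^2+\mathrm{PE}(\hat\beta)\le C\varepsilon .$$
*In particular this holds for the best subset estimate.*

This benchmark follows the analysis of least squares without mixing in Simchowitz et al. (2018) and Ziemann et al. (2023). Apart from the form of the logarithm it cannot be improved. Indeed, the class contains regression on independent Gaussian covariates, whose minimax rate is $s\log(J/s)/T$ (Raskutti, Wainwright and Yu, 2011).

For the Lasso the answer is different.

**THEOREM 3.2** *Let $d\ge1$.*

*(i) Let $\varepsilon\le c$, and let all weights in (1) equal (3) with $\rho=\varepsilon^{1/(2d)}$. With probability at least $1-C/T$, every solution has $\mathrm{PE}(\hat\beta)\le C\varepsilon^{1/(2d)}$.*

*(ii) Fix $R\ge1$, and let $s\to\infty$, $\varepsilon\to0$ and $J\ge5T$. There are $c_R>0$ and models in $\mathcal V_d(s)$ with $\Sigma=I$ for which the following holds with probability tending to one. For all nonnegative weights such that those on others' lags are within a factor $R$ of one another, every solution of (1) has*
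$$\mathrm{PE}(\hat\beta)\ge c_R\,(s/T)^{1/(2d)} .$$

Part (ii) holds for all such weights at once, so it covers data-driven tuning. The weights on own lags are unrestricted. A large penalty shrinks the cointegrating coefficients, while a small one lets irrelevant trends fit the low frequencies of the noise. Pathak and Ma (2024) prove a lower bound for all tunings with specially chosen fixed designs. Here the design is generated by the VAR itself.

### 3.2 The Rate in Polynomial Time

The next two theorems are our main result.

**THEOREM 3.3** *Let $\varepsilon\le c$ and use the parameters (3) and (4). With probability at least $1-C/T$, problem (2) is feasible and every solution satisfies*
$$\|\hat\beta-\beta\|\le C\varepsilon^{1/(2d-1)},\qquad \mathrm{PE}(\hat\beta)\le C\varepsilon^{1/(2d-1)}\qquad\text{if } d\ge2,$$
$$\|\hat\beta-\beta\|\le C\varepsilon^{1/2},\qquad \mathrm{PE}(\hat\beta)\le C\varepsilon^{2/3}\qquad\text{if } d=1 .$$

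For the converse we use sparse PCA with a negative spike. Let $\vartheta$ be uniform among the unit vectors of $\mathbb R^q$ having $k$ nonzero entries $\pm k^{-1/2}$, and put $\bar\vartheta=(-1,\sqrt k\,\vartheta^\top)^\top$. From $n$ observations, independent given $\vartheta$, one must decide between
$$H_0:\ N(0,I_{q+1})\qquad\text{and}\qquad H_1:\ N\big(0,\ I_{q+1}-(k+2)^{-1}\bar\vartheta\bar\vartheta^\top\big).$$

**ASSUMPTION 3.1** *Fix $0<\delta\le0.1$. If $n=o(\min\{q,k^{2-\delta}\})$, no randomized polynomial-time test has both error probabilities tending to zero.*

This is a special case of the hardness assumption of Buhai, Ding and Tiegel (2024), with their spike strength set to $(k+1)/(k+2)$. They verify it for low-degree polynomials and for statistical queries. Kelner et al. (2024) give independent evidence. As is customary in such reductions, we allow exact real arithmetic and Gaussian sampling.

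**THEOREM 3.4** *Suppose Assumption 3.1 holds. Fix $d\ge2$, $1/2<\alpha<1$ and $\gamma>1/(2d-1)$. Let $s=\lceil T^\alpha\rceil$, and let $J\ge s^2$ be polynomial in $T$. Then no randomized polynomial-time estimate, sparse or not, satisfies*
$$\inf_{\mathcal V_d(s)}\ \mathsf P\Big(\|\hat\beta-\beta\|\le\varepsilon^\gamma\ \text{ or }\ \mathrm{PE}(\hat\beta)\le\varepsilon^\gamma\Big)\to1 .$$

The hard models are stable VARs with roots close to one, and they come from a time reversal. A hidden sparse combination $x$ of the series is linked to the target series $w$. Backward in time, $w$ drives $x$ through the tiny coefficient $\rho^d$. Forward in time, $x$ predicts $w$ with a coefficient of size at least $\rho/4$.

The individual series are much more persistent than $x$. Once they are whitened, the part of $x$ explained by $w$ has total energy of order at most $T\rho^{2d-1}$, spread over about $s$ series. Our reduction can hide it whenever $T\rho^{2d-1}$ is polynomially smaller than $s$. This is the same balance as in (4).

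### 3.3 Consistency of Selection

Let $r_T$ be the bound on $\|\hat\beta-\beta\|$ in Theorem 3.3. Put $S=\{i:\beta_i\ne0\}$ and $\hat S=\{i:|\hat\beta_i|>r_T\}$.

**COROLLARY 3.1** *Under the conditions of Theorem 3.3, suppose $\min_{i\in S}|\beta_i|>2r_T$. With probability at least $1-C/T$ we have $\hat S=S$. Least squares on $\hat S$ then equals the oracle estimate and obeys the bound of Theorem 3.1.*

Thus variables and lags can be selected together, in levels and in polynomial time, at any order of integration. The barrier in Theorem 3.4 comes from many small coefficients.

## 4 Application

We illustrate the results on cointegrated systems of order two, the usual description of nominal prices and money. Let $A(z)=I-\sum_pB_p^\top z^p$. Under the conditions of Johansen (1992),
$$A(z)^{-1}=\frac{C_2}{(1-z)^2}+\frac{C_1}{1-z}+C_0(z),$$
with $C_0$ analytic on the closed unit disc. Take zero initial values. The second differences of $Y$ are then obtained by applying $C_2+(1-z)C_1+(1-z)^2C_0(z)$ to the innovations.

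Hence A3 holds with $d=2$ whenever the rows of $C_2\Sigma^{1/2}$, $C_1\Sigma^{1/2}$ and $C_0(z)\Sigma^{1/2}$ are bounded in norm for $|z|=1$. The ranks of $C_1$ and $C_2$ play no role. The rows of the instrument matrix obey
$$Z_{t\cdot}=\{Z_{t-1,\cdot}+(\Delta^2X)_{t\cdot}\}/(1+\rho),\qquad\rho=\varepsilon^{1/3}.$$

Suppose $s=T^{3/5}$, $J=s^2$, and ignore logarithms. The worst-case prediction error over $\mathcal V_2(s)$ is $T^{-2/5}$ for exhaustive search and $T^{-1/10}$ for the best-tuned Lasso. The instrumented Lasso attains $T^{-2/15}$, and under Assumption 3.1 no polynomial-time method attains a better power.

## 5 Concluding Remarks and Discussions

Whether dependence matters depends on the method. Integration does not change the minimax rate. It slows down the Lasso from order one onward. Under Assumption 3.1 it slows down every polynomial-time method from order two onward, and the instrumented Lasso attains the best remaining exponent.

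Theorem 3.4 is conditional, and it covers $\sqrt T\ll s\ll T$. Some restriction on $s$ is unavoidable, because exhaustive search is polynomial for bounded $s$. We have not determined the polynomial-time rate for $s=T^\alpha$ with $\alpha\le1/2$. Nor have we shown that the prediction exponent $2/3$ for $d=1$ is optimal.

The other results are unconditional. They assume Gaussian innovations and fixed $P$, and the tuning uses upper bounds on $s$, $d$ and $K$. We have not analysed out-of-sample forecasts or tuning by a rolling scheme.

## 6 Appendix

We use two standard facts. If $G\sim N(0,\Gamma)$, then (Laurent and Massart, 2000)
$$\mathsf P\big(\|G\|>\sqrt{\operatorname{tr}\Gamma}+\sqrt{2t\|\Gamma\|}\big)\le e^{-t},\qquad \mathsf P\big(\|G\|^2<\tfrac12\operatorname{tr}\Gamma\big)\le e^{-\operatorname{tr}\Gamma/(16\|\Gamma\|)} . \tag{5}$$
Call $a\in\mathbb R^T$ predictable if $a_t$ is a function of $U_1,\dots,U_{t-1}$. For such $a$ and fixed $r>0$, the exponential supermartingale inequality gives
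$$\mathsf P\big(|a^\top u|>2r\sqrt\ell,\ \|a\|\le r\big)\le2e^{-2\ell}. \tag{6}$$
A fixed lower triangular matrix applied to $X_i$ gives a predictable vector. All power series in $L$ are lower triangular and commute.

**LEMMA 6.1** *For all $x$ we have $x^\top\Delta x\ge\frac12\|\Delta x\|^2$. Moreover $\Delta H=\rho(I-H)$, $\|H\|\le1$, $\|I-H\|\le1$, and each column of $H$ has squared norm at most $\rho$.*

**Proof** The first claim follows from $\Delta+\Delta^\top-\Delta^\top\Delta=I-L^\top L\succeq0$. It implies $\|(\rho I+\Delta)x\|^2\ge\rho^2\|x\|^2+\|\Delta x\|^2$. Since $I-H=\Delta(\rho I+\Delta)^{-1}$, we obtain the identity and both norm bounds. Finally $H=\rho\sum_{j\ge0}(1+\rho)^{-j-1}L^j$, and the squares of these coefficients sum to $\rho/(2+\rho)$. $\square$

**LEMMA 6.2** *Let $\ell/T\le\rho\le1$ and define $\mu$ by (3). Put $\lambda=\rho\mu$ if $d\ge2$ and $\lambda=\sqrt\rho\,\mu$ if $d=1$. With probability at least $1-C/T$,*
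$$\max_i\|\Delta^dX_i\|\le4K\sqrt T,\qquad \|Z^\top u\|_\infty\le T\lambda, \tag{7}$$
$$|u^\top Xv|\le3d\sqrt{\rho T}\,\|Xv\|+\tfrac12T\mu\|v\|_1\quad\text{for all }v. \tag{8}$$

**Proof** By A3 and Lemma 6.1, the mean of $H\Delta^dX_i$ has norm at most $K\sqrt{\rho T}$. Its covariance has trace at most $K^2\rho T$ and norm at most $K^2$. Apply (5) with $t=2\ell$, and do the same for $\Delta^dX_i$ and $H^\top u$. A union bound gives the first part of (7), together with
$$\max_i\|H\Delta^dX_i\|\le4K\sqrt{\rho T},\qquad\|H^\top u\|\le3\sqrt{\rho T}.$$

We have $(I-H)^dX_i=\rho^{-d}H^d\Delta^dX_i$ and $Z_i=\rho^{1-d}H^{d-1}\Delta^dX_i$. So (6) and a union bound give
$$|u^\top(I-H)^dX_i|\le8K\rho^{-d}\sqrt{\rho T\ell}=T\mu/2 .$$
In the same way, $|u^\top Z_i|\le T\rho\mu/2$ if $d\ge2$, and $|u^\top Z_i|\le8K\sqrt{T\ell}=T\lambda/2$ if $d=1$.

Lastly, $I=(I-H)^d+H\sum_{j=0}^{d-1}(I-H)^j$. The second term contributes at most $d\|H^\top u\|\,\|Xv\|$ to $u^\top Xv$. This proves (8). $\square$

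The splitting behind (8) is a causal version of a projection argument of Dalalyan, Hebiri and Lederer (2017).

**LEMMA 6.3** *If $\ell/T\le c$, then with probability at least $1-C/T$,*
$$\|v\|^2\le CT^{-1}\|\Delta^dXv\|^2+C(\ell/T)\|v\|_1^2\quad\text{for all }v. \tag{9}$$

**Proof** Fix a unit vector $v=(v_{pj})$, and put $v_j(z)=\sum_pv_{pj}z^p$ and $D_j=\Delta^dv_j(L)$. Up to a constant vector, $\Delta^dXv=\sum_jD_jY_{\cdot j}$, where $Y_{\cdot j}\in\mathbb R^T$ is the $j$th series. By A2 its covariance is at least $\Gamma=\kappa^2\sum_jD_jD_j^\top$.

We have $\|\Gamma\|\le\kappa^24^dP$. Multiplication by $(1-z)^d$ is injective on polynomials of degree at most $P$, so $\operatorname{tr}\Gamma\ge c(T-P-d)$. By the inequality of Anderson (1955), adding an independent vector to $N(0,\Gamma)$ cannot increase the probability of a centred ball. Hence (5) gives
$$\mathsf P\big(\|\Delta^dXv\|<2c_1\sqrt T\big)\le e^{-c_1T}$$
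for some $c_1>0$.

Let $m=\lfloor c_2T/\ell\rfloor$. On each support of size $\min(m,JP)$, take a net of the unit sphere with mesh $c_1/(4K\sqrt m)$. There are at most $e^{Cm\ell}$ points in total. For small $c_2$, all of them satisfy $\|\Delta^dXv\|\ge2c_1\sqrt T$ with probability at least $1-e^{-c_1T/2}$. By (7), $\Delta^dX$ has norm at most $4K\sqrt{mT}$ on each support. Therefore $\|\Delta^dXv\|\ge c_1\sqrt T\|v\|$ for all $m$-sparse $v$.

We pass to general $v\ne0$ by Maurey's argument, as in Oliveira (2016). Let $\bar v$ be the average of $m$ independent copies of $\|v\|_1\operatorname{sign}(v_i)e_i$, where $i$ is drawn with probability $|v_i|/\|v\|_1$. Averaging over these draws only,
$$c_1^2\|v\|^2\le c_1^2\,\mathsf E\|\bar v\|^2\le T^{-1}\mathsf E\|\Delta^dX\bar v\|^2\le T^{-1}\|\Delta^dXv\|^2+16K^2\|v\|_1^2/m .\qquad\square$$

**Proof of Theorem 3.1** Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, for a fixed set $A$ of predictable columns, with probability at least $1-\eta$,
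$$u^\top X_A(I+X_A^\top X_A)^{-1}X_A^\top u\le\log\det(I+X_A^\top X_A)+2\log(1/\eta).$$
By (7) and $\|\Delta^{-1}\|\le T$, we have $\|X_i\|\le4KT^{d+1/2}$. A union bound over $|A|\le2s$ then gives $|u^\top Xv|\le C\sqrt{s\ell}\,(\|Xv\|+\|v\|)$ for all $2s$-sparse $v$. For these $v$, (9) and $\varepsilon\le c$ give $\|v\|^2\le C\|Xv\|^2/T$. The vector $v=\hat\beta-\beta$ is $2s$-sparse and satisfies $\|Xv\|^2\le2u^\top Xv$. Hence $\|Xv\|^2\le Cs\ell$. $\square$

**Proof of Theorem 3.2(i)** Work on the events of Lemmas 6.2 and 6.3. For later use, let $\rho\in[\ell/T,1]$ be arbitrary, and let $\hat\beta$ be any vector whose penalized objective is at most that of $\beta$. Put $v=\hat\beta-\beta$. By (8),
$$\mathrm{PE}\le6d\sqrt{\rho\,\mathrm{PE}}+\mu\|v\|_1+2\mu\big(\|v_S\|_1-\|v_{S^c}\|_1\big).$$
Since $6d\sqrt{\rho\,\mathrm{PE}}\le\frac12\mathrm{PE}+18d^2\rho$, this gives
$$\tfrac12\mathrm{PE}+\mu\|v\|_1\le18d^2\rho+4\mu\sqrt s\,\|v\|. \tag{10}$$
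By (3) and (10), $(\ell/T)\|v\|_1^2\le C\rho^{2d+1}+32\varepsilon\|v\|^2$. Insert this in (9), and use $\|\Delta\|\le2$ and $\varepsilon\le c$, to get
$$\|v\|^2\le CT^{-1}\|\Delta Xv\|^2+C\rho^{2d+1}. \tag{11}$$
In particular $\|v\|^2\le C(\mathrm{PE}+\rho)$. Then (10) yields $\mathrm{PE}\le C(\rho+\mu^2s)\le C(\rho+\varepsilon\rho^{1-2d})$. Now take $\rho=\varepsilon^{1/(2d)}$. $\square$

**Proof of Theorem 3.2(ii)** Let $m=\lfloor s/2\rfloor$, and let $u$ and all $F_i,W_i,G_j$ be independent $N(0,I_T)$ vectors. With zero initial values, the panel consists of:

- the $2m$ series $(\Delta^{-d}F_i\pm W_i)/\sqrt2$;
- the target $y=m^{-1/2}\sum_iLW_i+u$;
- the remaining series $\Delta^{-d}G_j$, of which there are at least $4T$.

This is a VAR($d$) with $\Sigma=I$ and with $\|B_p\|$ bounded in terms of $d$. It lies in $\mathcal V_d(s)$ once $s\ge2d$. The vector $\beta$ has $2m$ nonzero entries $\pm(2m)^{-1/2}$, all on others' lags.

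Put $\rho=(s/T)^{1/(2d)}$, $M=LH^d$ and $G=(G_1,\dots,G_{4T})$. The coefficients of $\{\rho/(1+\rho-z)\}^d$ form a probability distribution with mean $d/\rho$. At least half of its mass lies on $[0,2d/\rho]$. By Cauchy–Schwarz and $\rho T\to\infty$, we get $\|M\|_F^2\ge c\rho T$.

With probability tending to one, (9) holds and
$$\|u\|,\|X\beta\|\le\sqrt{2T},\qquad|u^\top X\beta|\le T^{2/3},\qquad\|M^\top u\|\ge c_1\sqrt{\rho T},\qquad\|G^\top a\|_\infty\ge\|a\|/4\ \text{ for all }a .$$
The third bound uses (5). The last holds because the smallest singular value of $G^\top$ exceeds $\sqrt T/2$ with probability tending to one (Davidson and Szarek, 2001).

Suppose a solution has $\mathrm{PE}\le\eta^2\rho$ for a small fixed $\eta>0$. Put $v=\hat\beta-\beta$ and $r=u-Xv$. Let $\mu_0$ be the smallest weight on others' lags. The optimality conditions give
$$|X_i^\top r|\le T\mu_i,\qquad \hat\beta^\top X^\top r=T\sum_i\mu_i|\hat\beta_i| .$$

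The part of $\hat\beta$ on others' lags has $\ell_1$ norm at least $\sqrt{2m}/2$. Otherwise $\|v\|\ge1/2$ and $\|v\|_1\le(3\sqrt s+\sqrt P)\|v\|$, and (9) would give $\|v\|^2\le C\,\mathrm{PE}\to0$. Since $T\sqrt\rho\ge T^{3/4}$, for large $T$ we therefore have
$$T\mu_0\sqrt{2m}/2\le(X\beta+Xv)^\top(u-Xv)\le T^{2/3}+2\sqrt{2T}\,\|Xv\|\le4\eta T\sqrt\rho .$$
Thus $\mu_0\le C\eta\sqrt{\rho/s}$.

The optimality conditions for the columns $L\Delta^{-d}G_j$ give $\|(L\Delta^{-d})^\top r\|\le4RT\mu_0$. Also $M=L\Delta^{-d}(\Delta H)^d$ and $\|\Delta H\|\le\rho$. Hence
$$\|M^\top r\|\le4R\rho^dT\mu_0\le CR\eta\sqrt{\rho T}.$$
It follows that $c_1\sqrt{\rho T}\le\|M^\top r\|+\|Xv\|\le(CR+1)\eta\sqrt{\rho T}$. This is false for small $\eta$. $\square$

**Proof of Theorem 3.3** By (7), $\beta$ is feasible, so (10) and (11) hold for $v=\hat\beta-\beta$. Since both vectors are feasible, $\|Z^\top Xv\|_\infty\le2T\lambda$. By Lemma 6.1,
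$$\Delta-\Delta(I-H)^{d-1}=\Delta H\sum_{j=0}^{d-2}(I-H)^j$$
has norm at most $(d-1)\rho$. With $x=Xv$, we obtain
$$2T\lambda\|v\|_1\ge v^\top Z^\top Xv=x^\top\Delta(I-H)^{d-1}x\ge\tfrac12\|\Delta x\|^2-(d-1)\rho\|x\|^2 .$$
Together with (11), this gives
$$\|v\|^2\le C\big\{\lambda\|v\|_1+(d-1)\rho\,\mathrm{PE}+\rho^{2d+1}\big\}. \tag{12}$$

If $d\ge2$, then $\lambda=\rho\mu$ and $\mu\sqrt s=16K$. So (10) reads $\mathrm{PE}+\mu\|v\|_1\le C(\rho+\|v\|)$, and (12) becomes $\|v\|^2\le C\rho(\rho+\|v\|)$. Hence $\|v\|\le C\rho$, and then $\mathrm{PE}\le C\rho$.

If $d=1$, then (10) gives $\lambda\|v\|_1\le C(\rho^{3/2}+\sqrt\varepsilon\,\|v\|)$, where $\rho^{3/2}=\varepsilon$. So (12) gives $\|v\|\le C\sqrt\varepsilon$. By (10) again, $\mathrm{PE}\le C(\rho+\varepsilon/\sqrt\rho)\le C\varepsilon^{2/3}$. $\square$

The lower bound rests on the following pair of series. From here on, constants depend only on $d$.

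**LEMMA 6.4** *Let $d\ge2$, $0<\rho\le1/2$ and $T\rho^{2d-1}\ge1$. Put $a=1-\rho$ and $\Phi=(I-aL)^d$. There is a stable bivariate Gaussian VAR($d$), started at zero, whose paths $x,w\in\mathbb R^T$ satisfy the following, with $\Gamma=\operatorname{Cov}(x\mid w)$.*

*(a) The equation for $w$ is $w_t=gx_{t-1}+\sum_{p\le d}b_pw_{t-p}+u_t$, with $|g|\ge\rho/4$.*

*(b) $\operatorname{Cov}(\Phi x)\preceq I/2$, $\operatorname{Cov}(\Phi w)\preceq I$ and $\mathsf E\|x\|^2\le T/\rho$.*

*(c) $\mathsf E\|\Phi\,\mathsf E(x\mid w)\|^2\le CT\rho^{2d-1}$.*

*(d) The joint covariance of $(x,w)$ is at least $cI$, and $\Phi\Gamma\Phi^\top\succeq c\rho^{2d-1}I$.*

*(e) For some $c_0>0$ and an orthogonal projection $\Pi$ of rank $\lfloor\rho T\rfloor$, we have $\Gamma\succeq2c_0\rho^{-2}\Pi$ and $\rho^{-2}\|\Phi\Pi\|_F^2\le CT\rho^{2d-1}$.*

**Proof** *A stationary version.* Put $\psi(z)=1-az$ and $\sigma=2^{-d}$, so that $\rho\le|\psi|\le2$ on the unit circle. Let $\mathsf L$ be the lag operator on two-sided sequences. Let $\xi,\zeta$ be independent standard Gaussian white noises, and define
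$$\bar w=\psi(\mathsf L)^{-d}\zeta,\qquad \bar x_t=\sigma\sum_{j\ge0}a^j\big(\xi_{t+j}+\rho^d\bar w_{t+j}\big).$$
We normalize spectral densities so that standard white noise has density one. The inverse spectral density of $(\bar x,\bar w)$ is then
$$\Theta(z)=F(1/z)^\top F(z),\qquad F(z)=\begin{pmatrix}\sigma^{-1}\psi(1/z)&-\rho^d\\0&\psi(z)^d\end{pmatrix}.$$

This is a positive definite trigonometric polynomial of degree $d$. By the matrix Fejér–Riesz theorem (Hannan, 1970), $\Theta(z)=A(1/z)^\top\Sigma_0^{-1}A(z)$. Here $\Sigma_0\succ0$, and $A$ is a real matrix polynomial of degree at most $d$, with $A(0)=I$ and $\det A\neq0$ on the closed unit disc. So $(\bar x,\bar w)$ is a stable VAR($d$) with polynomial $A$ and innovation covariance $\Sigma_0$.

*Part (a).* We have $A(z)=\Sigma_0\{A(1/z)^\top\}^{-1}\Theta(z)$. The middle factor contains only nonpositive powers of $z$, and the first column of $\Theta$ contains no power above one. So the first column of $A$ has degree at most one. This gives the form of the equation.

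Let $V=\operatorname{Var}(\bar x_t)$ and $\chi=\operatorname{Cov}(\bar x_{t-1},\zeta_t)$. The spectral density of $\bar x$ is at most $2\sigma^2|\psi|^{-2}$, so $V\le2\sigma^2/\rho$. Summing the series for $\bar x_{t-1}$ gives
$$\chi=\sigma\rho^da\,\psi(a)^{-d}=\sigma a(1+a)^{-d}\ge\sigma^2/2 .$$
The innovation $u_t$ is the residual of $\zeta_t$ on the joint past, so $\operatorname{Var}(u_t)\le1-\chi^2/V$. On the other hand, $g\bar x_{t-1}+u_t$ equals $\zeta_t$ plus a function of the past of $\bar w$, so $g^2V+\operatorname{Var}(u_t)\ge1$. Hence $|g|\ge\chi/V\ge\rho/4$.

*Parts (b) and (c).* Let $(x,w)$ follow the same recursion with the same innovations, started at zero. It is independent of $I_0=(\bar x_t,\bar w_t)_{-d<t\le0}$. Put $e=\psi(\mathsf L)^d\bar x$. On $1\le t\le T$, the vectors $\bar x-x$, $\bar w-w$, $e-\Phi x$ and $\zeta-\Phi w$ are linear functions of $I_0$. The spectral density of $e$ is
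$$\sigma^2\big(|\psi|^{2d-2}+\rho^{2d}|\psi|^{-2}\big)\le4^{-d}(4^{d-1}+1)\le1/2 .$$
Removing an independent summand decreases a covariance matrix, which proves (b).

The projection of $e_t$ on the closed span of the whole process $\bar w$ is $\sigma\rho^d\sum_{j\ge0}a^j\zeta_{t+j}$. Its variance is at most $\rho^{2d-1}$. Enlarge the span by $\bar x_{1-d},\dots,\bar x_0$. This adds at most $d$ orthonormal directions. Each contributes at most $1/2$ to the total projected variance of $(e_1,\dots,e_T)$, because the covariance of this vector has norm at most $1/2$.

The enlarged space contains $w_1,\dots,w_T$, and $\mathsf E(e\mid w)=\Phi\,\mathsf E(x\mid w)$. So the quantity in (c) is at most $T\rho^{2d-1}+d/2$.

*Part (d).* Extend a bivariate path $f$ on $\{1,\dots,T\}$ by zero. The quadratic form of the precision matrix of $(x,w)$ at $f$ is
$$\sum_{t=1}^T\|\Sigma_0^{-1/2}(A(\mathsf L)f)_t\|^2\le\sum_{t\in\mathbb Z}\|\Sigma_0^{-1/2}(A(\mathsf L)f)_t\|^2=\sum_{t\in\mathbb Z}\|(F(\mathsf L)f)_t\|^2,$$
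by Parseval's identity. The right side is at most $C\|f\|^2$, which gives the first claim.

The matrix $\Gamma^{-1}$ is the $x$ block of this precision matrix. Hence $\Gamma^{-1}\preceq\sigma^{-2}Q$, where for $f\in\mathbb R^T$
$$f^\top Qf=\|(I-aL)f\|^2+a^2f_T^2 .$$
Cauchy–Schwarz gives $f_T^2\le\rho^{-1}\|(I-aL)f\|^2$. Also $\|(I-aL)f\|\le\rho^{1-d}\|\Phi f\|$. Thus $Q\preceq2\rho^{1-2d}\Phi^\top\Phi$, which gives the second claim.

*Part (e).* The matrix $Q$ is tridiagonal Toeplitz. With $\omega_j=\pi j/(T+1)$, its eigenvectors are $\varphi_j(t)=\sqrt{2/(T+1)}\,\sin(t\omega_j)$ and its eigenvalues are $|\psi(e^{i\omega_j})|^2$. For $j\le\rho T$ these eigenvalues are at most $25\rho^2$. Let $\Pi$ project on the corresponding eigenvectors, and take $c_0=\sigma^2/50$.

For such $j$, we have $|(\Phi\varphi_j)_t|\le\sqrt{2/T}\,(5\rho)^d$ when $t>d$, and $|(\Phi\varphi_j)_t|\le C\rho/\sqrt T$ when $t\le d$. Therefore $\rho^{-2}\|\Phi\Pi\|_F^2\le C(T\rho^{2d-1}+\rho)$. $\square$

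**Proof of Theorem 3.4** Suppose such an estimate exists. We use it to build a test that contradicts Assumption 3.1.

*Step 1: parameters.* Put
$$k=\lfloor s/d\rfloor-1,\qquad q=J-1,\qquad n=\lfloor s^{2-2\delta}\rfloor,\qquad\rho=(s^{1-3\delta}/T)^{1/(2d-1)} .$$
Choose $\delta\in(0,0.1]$ so small that $\alpha(2-3\delta)>1$ and $(2d-1)\gamma(1-\alpha)>1-\alpha+3\alpha\delta$. Then, for large $T$,
$$n>T,\qquad k\rho^{2d-1}\to\infty,\qquad1\ll T\rho^{2d-1}\ll n/k,\qquad\varepsilon^\gamma=o(\rho). \tag{13}$$
The test uses $2n=o(\min\{q,k^{2-\delta}\})$ observations, split into two halves.

From the first half, let $z\in\mathbb R^n$ collect the first coordinates, multiplied by $\sqrt k/(k+1)$. Let $\Xi\in\mathbb R^{n\times q}$ collect the other coordinates. Conditioning on one coordinate is a device of Bresler, Park and Persu (2018) and Buhai, Ding and Tiegel (2024).

Under $H_0$, the matrix $\Xi$ is standard Gaussian and independent of $z$. Under $H_1$, the precision matrix of an observation is $I+\bar\vartheta\bar\vartheta^\top$. So, with $\tau^2=1/(k+1)$,
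$$\Xi=z\vartheta^\top+\Xi_0,$$
where given $(z,\vartheta)$ the rows of $\Xi_0$ are independent $N(0,I-(1-\tau^2)\vartheta\vartheta^\top)$. Under both hypotheses, $\|z\|^2\ge n/(2k)$ with probability tending to one.

*Step 2: building a panel.* Draw $w$ from its law in Lemma 6.4, and let $m(w)=\mathsf E(x\mid w)$, a known linear function. Independently draw $x'\sim N(0,c_0\rho^{-2}\Pi)$. Put
$$\Gamma_1=\Gamma-c_0\rho^{-2}\Pi,\qquad R=\Phi\Gamma_1\Phi^\top .$$
By (e), $\Gamma/2\preceq\Gamma_1\preceq\Gamma$. By (b), (d) and (13), $\tau^2I\preceq R\preceq I/2$ for large $T$. Define
$$D_1=\Big(\frac{I-R}{1-\tau^2}\Big)^{1/2},\qquad D_2=\Big(\frac{R-\tau^2I}{1-\tau^2}\Big)^{1/2},\qquad h=D_1^{-1}\Phi\{m(w)+x'\}.$$
These matrices satisfy
$$D_1^2+D_2^2=I,\qquad\tau^2D_1^2+D_2^2=R. \tag{14}$$

Since $\|D_1^{-1}\|^2\le2$, parts (c) and (e) give $\mathsf E\|h\|^2\le CT\rho^{2d-1}$. By (13), the event $\|h\|\le\|z\|$ has probability tending to one. On this event, take a reflection of $\mathbb R^n$ that sends $z$ to $(h^\top,\sqrt{\|z\|^2-\|h\|^2},0,\dots,0)^\top$, and let $O$ consist of its first $T$ rows. Then $OO^\top=I$ and $Oz=h$. Off the event, let $O$ consist of the first $T$ rows of the identity.

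Draw an independent standard Gaussian $T\times q$ matrix $G$ and set
$$W=\Phi^{-1}(D_1O\Xi+D_2G).$$
Run the estimate on the panel $(w,W)$, with zero initial values and target $w$. Stop it and output zero if it exceeds its polynomial time bound.

*Step 3: the law of the panel.* Under $H_0$, (14) shows that $\Phi W$ is standard Gaussian given $(z,w,x')$. Hence $x'$ is independent of the panel.

Under $H_1$, fix $\vartheta$. Replacing $Oz$ by $h$ in $W$ changes it only on an event of vanishing probability, so we make this replacement. Given $(z,w,x')$, the rows of $O\Xi_0$ are independent with the same law as those of $\Xi_0$. By (14),
$$W\vartheta=m(w)+x'+x'',\qquad x''\sim N(0,\Gamma_1),$$
and $\Phi W(I-\vartheta\vartheta^\top)$ has independent $N(0,I-\vartheta\vartheta^\top)$ rows. This matrix, $x''$, $x'$ and $w$ are independent.

Thus $(W\vartheta,w)$ has the law of $(x,w)$ in Lemma 6.4. In an orthonormal basis containing $\vartheta$, the panel consists of that pair and of independent auto regressions with polynomial $\psi^d$. It is therefore a stable VAR($d$). We check that it lies in $\mathcal V_d(s)$.

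- The series in the support of $\vartheta$, together with $w$, form a closed subsystem of dimension $k+1$. Every other series depends only on its own lags. So each equation has at most $d(k+1)\le s$ nonzero coefficients.
- Condition A2 follows from (d) and $\|\Phi\|\le2^d$.
- By (b), each series $Y_{\cdot j}$ of the panel has $\operatorname{Cov}(\Phi Y_{\cdot j})\preceq I$. The first diagonal entry gives $\Sigma_{jj}\le1$. The matrix $\Delta(I-aL)^{-1}=I-\rho L(I-aL)^{-1}$ has norm at most 2, so A3 holds with $K=2^d$.

By (13), with probability tending to one uniformly in $\vartheta$, either $\|\hat\beta-\beta\|=o(\rho)$ or $\mathrm{PE}(\hat\beta)=o(\rho)$.

*Step 4: a test from the coefficients.* Let $\hat\vartheta$ be the block of $\hat\beta$ on the first lags of $W$, scaled to unit length. Use any unit vector if this block is zero. Let $\Xi'$ hold the last $q$ coordinates of the second half of the sample. The first test rejects $H_0$ if $\|\Xi'\hat\vartheta\|^2\le n/2$.

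Under $H_0$ the statistic is $\chi^2_n$, so the rejection probability vanishes. Under $H_1$ the true block is $g\vartheta$, with $|g|\ge\rho/4$. If $\|\hat\beta-\beta\|=o(\rho)$, then $(\hat\vartheta^\top\vartheta)^2\to1$. The entries of $\Xi'\hat\vartheta$ then have conditional variance $1-\frac k{k+2}(\hat\vartheta^\top\vartheta)^2\to0$, and the test rejects except on an event of vanishing probability.

*Step 5: a test from the fitted values.* This test uses $x'$, which we generated but did not reveal to the estimate. Compute
$$r=X\hat\beta-\sum_pb_pL^pw-gL\,m(w),\qquad \mathcal S=\rho\,|r^\top Lx'|/\|r\|,$$
with $\mathcal S=0$ if $r=0$. The second test rejects $H_0$ if $\mathcal S\ge(\rho T)^{1/4}$. Note that $\rho T\to\infty$ by (13).

Under $H_0$, $r$ is independent of $x'$. So $\mathsf E\mathcal S^2\le c_0$, and the rejection probability vanishes.

Under $H_1$, part (a) gives $r=gL(x'+x'')+X(\hat\beta-\beta)$. Put $\Lambda=T/\rho$. The law of $x'$, part (b) and independence give
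$$\|Lx'\|^2=\{c_0+o_p(1)\}\Lambda,\qquad\|x''\|^2=O_p(\Lambda),\qquad(Lx'')^\top Lx'=O_p(\sqrt\Lambda/\rho)=o_p(\Lambda).$$
If $\mathrm{PE}(\hat\beta)=o(\rho)$, then $\|X(\hat\beta-\beta)\|^2=o(\rho T)=o(g^2\Lambda)$. Consequently
$$|r^\top Lx'|=\{c_0+o_p(1)\}|g|\Lambda,\qquad\|r\|=O_p(|g|\sqrt\Lambda).$$
Hence $1/\mathcal S=O_p\{(\rho T)^{-1/2}\}$, and the test rejects except on an event of vanishing probability.

Reject $H_0$ when either test does. The procedure runs in polynomial time, and both of its error probabilities tend to zero. This contradicts Assumption 3.1. $\square$

**Proof of Corollary 3.1** On the event of Theorem 3.3 we have $\|\hat\beta-\beta\|_\infty\le r_T$, so $\hat S=S$. Least squares on $S$ is $s$-sparse and fits at least as well as $\beta$. Theorem 3.1 therefore applies to it. $\square$
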